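# The Cost of Checking Every Correction in Mixed-Precision Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision adapter sends a rounded residual to a child solver, receives a low-precision correction, and keeps it if the residual does not grow. We ask what the best possible child can do behind this interface. The child may know the matrix and compute without limit, but its input and output are floating-point vectors with unit roundoff $u$. We assume an exact parent, a test without slack, and no overflow or underflow. Let $\kappa$ be the condition number. A contracting child always exists if $\kappa\le u^{-2}/15$. For each $\kappa\ge20u^{-2}$, there is a matrix on which every child fails for some right-hand side. For $\kappa$ between $1/u$ and a small multiple of $u^{-2}$, two corrections halve the residual if there is no test. The worst-case count is of order $\kappa u$ with the test and of order $(\kappa u)^2$ with residual-minimizing damping. The upper bound of order $\kappa u$ assumes that the second singular value is at least a constant times $\kappa u^2$ times the first. For Haar-distributed singular vectors, a log-determinant gives the precision needed for a contraction factor in $[1/2,1)$, up to $\log_2\log_2(4\kappa)+O(1)$ bits. If the singular values are also spaced geometrically and the dimension and precision tend to infinity, one correction suffices up to $\kappa=u^{-2+o(1)}$, and checked refinement remains possible up to $\kappa=u^{-(2+\sqrt3)+o(1)}$. Both exponents are sharp.

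## 1 Introduction

Mixed-precision iterative refinement computes residuals accurately and corrections cheaply. Its analysis starts from a particular correction solver and derives a sufficient condition for convergence. For an LU factorization with unit roundoff $u$, the classical condition is $\kappa u\lesssim1$ [2, 3]. When the condition fails, the usual response is to look for a better solver.

The CAMPS framework of Li and Bajaj [1] makes it possible to ask where this search ends. It treats the precision boundary as a separate object, called an adapter. Any solver tree may sit below the adapter, provided that it accepts and returns vectors in the lower format. The adapter tests each correction and rejects one that increases the residual. In their experiments, an FP32 LU child is rejected once $\kappa\ge10^8$, and damping replaces the rejection with a stall. They point out that these failures do not rule out a successful child.

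This paper studies the question that their observation leaves: **how much progress can any child make through a checked precision boundary?** The answer depends on the format and the test, so the lower bounds hold for subtrees of every kind and depth.

Our contributions are the following.

- **The range of contraction.** In the worst case, a contracting child exists up to $\kappa$ of order $u^{-2}$ and no further. One factor of $u$ comes from rounding the correction and one from rounding the residual (Theorem 1).
- **The cost of the test.** Within this range and above $\kappa=1/u$, the test raises the worst-case number of corrections per halving from at most two to order $\kappa u$. Damping raises it to order $(\kappa u)^2$. The child that attains order $\kappa u$ avoids reducing the residual too quickly, and it needs a second large singular value (Theorem 2).
- **A precision formula.** For Haar-distributed singular vectors, a log-determinant takes the place of $\log_2\kappa$ (Theorem 3).
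- **Sharp exponents for the dense test matrices of [1].** We determine the asymptotic number of checked corrections for $\kappa=u^{-k}$, for every $k$ other than the thresholds $2$ and $2+\sqrt3$ (Corollary 1).

## 2 Related Work

**Precision conditions for refinement.** Moler [2] analyzed refinement with a reused factorization. Carson and Higham [3] and Amestoy et al. [4] extended the range of condition numbers by solving for the correction with GMRES. There the correction can have more bits than the factorization, and our $u$ refers to the correction. McLaughlin, Holton, and Choi [5] recently derived a sufficient accuracy for integer-sliced factorizations. These are guarantees for specified solvers. We have not found an earlier lower bound that covers every solver behind the boundary.

**Quantized descent.** Magnússon et al. [6] describe the sets of quantized gradient directions that guarantee convergence through a covering angle. Lin, Kostina, and Hassibi [7] use error feedback and prove limits on the contraction factor at a given bit rate. We use both ideas. The regularized correction in Lemma 1 goes back to Riley [8], and the unchecked child is a floating-point expansion in the sense of Dekker [9]. The quadratic gap between minimizing and overshooting steps has a classical counterpart in successive over-relaxation [10].

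**Rounding as a lattice problem.** Brisebarre and Chevillard [11] choose floating-point coefficients by closest-vector search. Harbuzova, Ordentlich, and Polyanskiy [12] show that a random codebook attains a log-determinant rate for weighted quadratic error. Our formula has the same form. Domanovitz and Erez [13] analyze randomly rotated integer lattices for communication. Li [14] shows that nearest-plane rounding after a random rotation can remain far from the optimal rate. Our Lemma 4 treats the floating-point grid and all target vectors at once, with a loss independent of the dimension. Its proof starts from the Gaussian sums of Banaszczyk [15].

**The closest prior art.** Wu et al. [16] add a line search to refinement and prove that it prevents divergence. They note that progress is small when the image of the correction is nearly orthogonal to the residual, and they suggest looking for another direction. Li and Bajaj [1] observe such stalls. Their convergence theorem takes the quality of the leaf solver as a hypothesis. We determine when a contracting child exists, and we show that on some matrices no choice of low-precision direction removes the stall.

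## 3 Model

Let $A=U\Sigma V^{\mathsf T}\in\mathbb R^{n\times n}$ be nonsingular, with $n\ge2$, singular values $\sigma_1\ge\dots\ge\sigma_n$, and $\kappa=\sigma_1/\sigma_n$. We write $U_i$ and $V_i$ for the singular vectors. Norms without a subscript are Euclidean. The letter $C$ denotes an absolute constant that may change between uses.

The lower format has $t\ge3$ significand bits and an unbounded exponent:

$$u=2^{-t},\qquad F=\{m2^j:\ m,j\in\mathbb Z,\ |m|\le2^t\}.$$

We omit the power-of-two scaling of [1], whose purpose is to avoid overflow and underflow. Entrywise rounding to nearest, denoted by $Q$, satisfies

$$\|x-Q(x)\|\le u\min\{\|x\|,\|Q(x)\|\}.\tag{1}$$

A *child* is any deterministic procedure that knows $A$, receives $Q(r)$, and returns some $d\in F^n$. It may remember its earlier inputs. An adapter starts from the residual $r=g$ and works in exact arithmetic. We compare three adapters.

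- The *unchecked* adapter always replaces $r$ by $r-Ad$.
- The *checked* adapter does so if $\|r-Ad\|\le\|r\|$, and otherwise stops. This is the exact residual contract of [1].
- The *damped* adapter replaces $r$ by $r-\alpha Ad$, where $\alpha\in[0,\alpha_{\max}]$ minimizes the norm. Here $\alpha_{\max}\ge1$ is fixed.

Let $N_{\rm free}$, $N_{\rm check}$, and $N_{\rm damp}$ be the corresponding counts. Each is the least $J$ for which some child reaches $\|r\|\le\|g\|/2$ within $J$ corrections for every $g$.

**Definition 1 (Corrector and lock).** The matrix $A$ *admits a $\theta$-corrector* if some map $S:F^n\to F^n$ satisfies $\|g-AS(Q(g))\|\le\theta\|g\|$ for all $g$. It is *locked* if there is a nonzero $\tilde g\in F^n$ with the following property. For each nonzero $d\in F^n$, some $g$ with $Q(g)=\tilde g$ has $\|g-Ad\|>\|g\|$.

A locked matrix admits no $\theta$-corrector with $\theta<1$, and it has $N_{\rm check}=\infty$. Indeed, all right-hand sides that round to $\tilde g$ look the same to the child while it returns zero. Its first nonzero answer is rejected for one of them.

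## 4 Limits of an Adapter

### 4.1 One correction

For a target factor $0<\theta<1$, put

$$\varepsilon(\theta)=\max\Bigl\{u,\ \frac{\sqrt{1-\theta^2}}{\theta}\Bigr\}.$$

The second term measures how well $Ad$ must align with the residual. The first term is the accuracy to which the child knows the residual.

**Theorem 1 (Range of contraction).** Let $0<\theta<1$.

(a) If $\kappa u\,\varepsilon(\theta)\le1/15$, then $A$ admits a $\theta$-corrector.

(b) For all $n\ge2$ and $\kappa\ge2$, there is a matrix $A_\kappa$ of order $n$ and condition number $\kappa$ that admits no $\theta$-corrector if $\kappa u\,\varepsilon(\theta)>20$. It is locked if $\kappa u^2\ge20$.

For a fixed $\theta$, this is the condition $\kappa u\lesssim1$, now necessary in the worst case for every child. As $\theta$ tends to one, it becomes $\kappa u^2\lesssim1$.

Our upper bounds for the checked and damped adapters rest on one property of the format.

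**Definition 2 (Roundable matrix).** For $\lambda>0$, let $\|x\|_\lambda^2=\|Ax\|^2/\sigma_n^2+\lambda^2\|x\|^2$. The matrix $A$ is *$\lambda$-roundable* if for every $x\in\mathbb R^n$ there is a vector $[x]\in F^n$ with

$$\|x-[x]\|_\lambda\le\tfrac{\lambda}{4}\|x\|.$$

By (1), the choice $[x]=Q(x)$ shows that every matrix is $\lambda$-roundable for $\lambda\ge5\kappa u$.

**Lemma 1 (Regularized child).** Let $u\le\varepsilon\le1/(8u)$. If $A$ is $1/(3\varepsilon)$-roundable, then it admits a $(1+\varepsilon^2)^{-1/2}$-corrector.

The proofs are in Appendix A.1.

### 4.2 The number of corrections

**Theorem 2 (Cost of the test).**

(a) Every matrix has $N_{\rm free}\le\lceil\log(3\kappa)/\log(1/u)\rceil$.

(b) Suppose $\kappa u\ge1$ and $\kappa u^2\le1/15$. Then $N_{\rm check}$ and $N_{\rm damp}$ are at most $C(\kappa u)^2$. If also $\sigma_2/\sigma_1\ge C\kappa u^2$, then $N_{\rm check}\le C\kappa u$.

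(c) The matrix $A_\kappa$ has $N_{\rm check}\ge\kappa u/20$ and $N_{\rm damp}\ge(\kappa u)^2/100$. For $n\ge3$, it satisfies $\sigma_2\ge\sigma_1/2$.

The lower bounds come from a direction that no low-precision correction can follow closely.

**Lemma 2 (Counting steps).** Suppose a unit vector $g$ satisfies $|\langle g,Ad\rangle|\le\gamma\|Ad\|$ for all $d\in F^n$. Then $N_{\rm check}\ge1/(4\gamma)$ and $N_{\rm damp}\ge1/(4\gamma^2)$.

The second bound also holds for the unrestricted line search of [16, Algorithm 2].

To match the first bound, a child has to give up greedy steps. Once the residual norm has dropped, the test never lets it rise again. Our child therefore keeps part of the residual in the plane of $U_1$ and $U_2$, where it can control that part accurately. A stored part of size $a$ can absorb rounding errors of comparable size, which permits useful progress of order $a/\lambda$. Storing a fixed share of this progress increases $a$ by order $1/\lambda$ in each round.

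**Lemma 3 (Storing the residual).** There is an absolute constant $K$ with the following property. If $1\le\lambda\le1/(Ku)$, $\sigma_2/\sigma_n\ge K\lambda^2$, and $A$ is $\lambda$-roundable, then $N_{\rm check}\le C\lambda$.

The proofs are in Appendix A.2.

### 4.3 Random singular vectors

Now fix $\Sigma$, and let $U$ and $V$ be independent Haar-distributed orthogonal matrices. Define

$$R(\varepsilon)=\frac1{2n}\sum_{i=1}^n\log_2\Bigl(1+\varepsilon^2\frac{\sigma_i^2}{\sigma_n^2}\Bigr).$$

Note that $R(b\varepsilon)\le R(\varepsilon)+\log_2b$ for $b\ge1$.

**Theorem 3 (Bits per correction).** Let $1/2\le\theta<1$ and $\varepsilon=\varepsilon(\theta)$. Each of the following holds with probability at least $1-2^{-n}$.

(a) If $t\ge R(\varepsilon)+24$, then $A$ admits a $\theta$-corrector.

(b) If $t\le R(\varepsilon)-\log_2\log_2(4\kappa)-C$, then $A$ admits no $\theta$-corrector.

The term $\log_2\log_2(4\kappa)$ counts the exponent bits that a correction can put to use. The theorem follows from Lemma 1 and the next two lemmas.

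**Lemma 4 (Rounding in a random basis).** If $\lambda>0$ and $t\ge R(1/\lambda)+22$, then $A$ is $\lambda$-roundable with probability at least $1-2^{-n}$.

**Lemma 5 (Obstruction in a random basis).** Let $0<\varepsilon\le2$ and $t\le R(\varepsilon)-\log_2\log_2(4\kappa)-C$. Each of the following holds with probability at least $1-2^{-n}$.

(a) Every nonzero $d\in F^n$ satisfies $|\langle U_n,Ad\rangle|<\frac\varepsilon2\|Ad\|$.

(b) If $\varepsilon=u$, then $A$ is locked.

The proofs are in Appendix A.3.

**Scope of these results.** We count corrections and do not charge the child for its work. The vector $[x]$ in Lemma 4 comes from a closest-vector search, for which we give no efficient algorithm. The constants are crude, and Theorem 3 gives no useful guarantee for FP16 or FP32.

The implementation in [1] allows the residual to grow by a factor $1+\epsilon$, where $\epsilon$ is a few parent roundoffs. This does not affect the statements about correctors. The proof of Lemma 2 then gives at least $\min\{1/\epsilon,1/(12\gamma)\}$ corrections. We claim $N_{\rm check}=\infty$ only for the test without slack.

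## 5 Test Matrices

The dense matrices of [1] have random singular vectors and geometrically spaced singular values. For this family we obtain the exponents exactly.

**Corollary 1 (Geometric singular values).** Fix $k>0$. Let $\kappa=u^{-k}$ and $\sigma_i/\sigma_n=\kappa^{(n-i)/(n-1)}$, with $U$ and $V$ as in Section 4.3. As $n$ and $t$ tend to infinity, the following hold with probability tending to one.

(a) If $k<2$, then $N_{\rm check}=N_{\rm damp}=1$.

(b) If $2<k<2+\sqrt3$, then

$$N_{\rm check}=u^{-(k-\sqrt{2k})+o(1)},\qquad N_{\rm damp}=u^{-2(k-\sqrt{2k})+o(1)}.$$

(c) If $k>2+\sqrt3$, then $A$ is locked.

In all three cases, $N_{\rm free}\le\lfloor k\rfloor+1$.

The proof is in Appendix A.4.

Other spectra with the same condition number can behave very differently. For $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$, we have $R(\sqrt3)\le1+n^{-1}\log_2\kappa$. With high probability, one correction then halves the residual whenever $\kappa\le2^{n(t-25)}$. For $\Sigma=\operatorname{diag}(\kappa,\dots,\kappa,1)$, we have $R(u)\ge(1-1/n)\log_2(\kappa u)$. In the limit of Corollary 1, this matrix is locked for every $k>2$.

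Theorem 1 also applies at the sizes tested in [1]. With $t=24$, it gives a contracting child for every $\kappa\le1.8\times10^{13}$, which covers their whole sweep. In our model, their rejections are therefore not forced by the FP32 interface. The guaranteed factor is, however, very close to one at those condition numbers.

## 6 Conclusion & Future Extensions

A checked precision boundary has limits that no subtree can overcome. We located them in the worst case and for random singular vectors.

**What the test costs.** Suppose $1\ll\kappa u\ll1/u$. Two low-precision vectors can carry a good correction, but the test may reject the first before it sees the second. Testing their sum avoids the cost in Theorem 2. Damping makes the worst case quadratically slower, because it forbids the overshooting steps that Lemma 3 uses.

**Limitations and open questions.** If $\sigma_2/\sigma_1<C\kappa u^2$, our general upper bound on $N_{\rm check}$ is of order $(\kappa u)^2$, and we do not know whether order $\kappa u$ is always attainable. We also leave open how much of Corollary 1 a polynomial-time child can achieve. Our lower bounds do not cover a parent such as FGMRES, which recombines earlier directions in higher precision.

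## A Supplementary Details

### A.1 Proofs for one correction

The proofs of Lemmas 1 and 3 use the format only through (1) and Definition 2. Both are unchanged by rescaling. In those proofs we may therefore take $\sigma_n=1$ and normalize the residual. Put

$$T=(A^{\mathsf T}A+\lambda^2I)^{-1}A^{\mathsf T},\qquad \nu(r)=\|Tr\|_\lambda,\qquad \phi_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}.$$

The singular value decomposition gives

$$\nu(r)^2=\sum_i\phi_i\langle U_i,r\rangle^2,\qquad \frac{\|r\|}{\sqrt{1+\lambda^2}}\le\nu(r)\le\|r\|.\tag{2}$$

The number $\langle r,Ay\rangle$ is the inner product of $Tr$ and $y$ associated with $\|\cdot\|_\lambda$. Hence

$$|\langle r,Ay\rangle|\le\nu(r)\|y\|_\lambda,\qquad \|r-Ay\|^2\le\|r\|^2-\nu(r)^2+\|y-Tr\|_\lambda^2.\tag{3}$$

**Proof of Lemma 1.** Let $\lambda=1/(3\varepsilon)$, $\|g\|=1$, and $\nu=\nu(g)$. The child returns $d=[TQ(g)]$. By concavity,

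$$\lambda^2\|Tg\|^2=\sum_i\phi_i(1-\phi_i)\langle U_i,g\rangle^2\le\nu^2(1-\nu^2).$$

We also have $\|T(g-Q(g))\|_\lambda\le u$. Definition 2 therefore gives

$$\|d-Tg\|_\lambda\le\tfrac14\nu\sqrt{1-\nu^2}+\tfrac54u.$$

By (3),

$$\|g-Ad\|^2\le(1-\nu^2)(1+\nu^2/8)+\tfrac{25}8u^2.$$

The first term decreases with $\nu$, and (2) gives $\nu^2\ge b/(1+b)$ for $b=9\varepsilon^2$. That term is thus at most

$$\frac{1+9b/8}{(1+b)^2}\le\frac1{1+7b/8}\le\frac1{1+7\varepsilon^2}.$$

The assumptions give $u^2(\varepsilon^{-2}+8+7\varepsilon^2)\le5/4$, so

$$\frac1{1+\varepsilon^2}-\frac1{1+7\varepsilon^2}=\frac6{\varepsilon^{-2}+8+7\varepsilon^2}\ge\frac{24}5u^2>\frac{25}8u^2.$$

Hence $\|g-Ad\|^2\le1/(1+\varepsilon^2)$. ∎

**Proof of Theorem 1.** For (a), put $\varepsilon=\varepsilon(\theta)$. Then $1/(3\varepsilon)\ge5\kappa u$ and $u\varepsilon\le1/15$, so Lemma 1 applies. Its factor is at most $\theta$.

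For (b), let $\eta=u/4$ and $f_\pm=(1,\pm1,0,\dots,0)^{\mathsf T}/\sqrt2$. Write $d=af_++bf_-+d'$ with $d'$ orthogonal to $f_\pm$, and define

$$A_\kappa d=(a+\eta b)f_++\kappa(b-\eta a)f_-+\kappa d'.$$

The singular values are $\kappa\sqrt{1+\eta^2}$, $\sqrt{1+\eta^2}$, and $n-2$ copies of $\kappa$. The condition number is therefore $\kappa$.

Distinct numbers $d_1,d_2\in F$ satisfy $|d_1-d_2|\ge u\max\{|d_1|,|d_2|\}$. For $d\in F^n$, it follows that $b=0$ or $|b|\ge2\eta|a|$. In the second case, $|b-\eta a|\ge|b|/2$. In both cases,

$$|a+\eta b|\le(1/\eta+2\eta)\,|b-\eta a|\le(5/u)\,|b-\eta a|.$$

With $w=A_\kappa d$ and $w_\pm=\langle f_\pm,w\rangle$, this reads

$$|w_+|\le\gamma|w_-|,\qquad \gamma=\frac5{\kappa u}.\tag{4}$$

Consequently $\|f_+-w\|^2\ge(1-w_+)^2+w_+^2/\gamma^2\ge1/(1+\gamma^2)$. A $\theta$-corrector thus requires $\sqrt{1-\theta^2}/\theta\le5/(\kappa u)$.

Now suppose $\kappa u^2\ge20$, so that $\gamma\le\eta$. Both vectors $g=\sqrt2(f_+\pm\eta f_-)$ round to $(1,1,0,\dots,0)^{\mathsf T}$. For one of the two signs,

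$$\langle g,w\rangle\le\sqrt2(\gamma-\eta)|w_-|\le0.$$

If $d\ne0$, this gives $\|g-w\|>\|g\|$, so $A_\kappa$ is locked. The two conclusions cover the two terms in $\varepsilon(\theta)$. ∎

### A.2 Proofs for the number of corrections

**Proof of Lemma 2.** Start from $r_0=g$, and let $w_j=r_j-r_{j+1}$. Each $w_j$ is a multiple of some $Ad$ with $d\in F^n$. If $\|r_J\|\le1/2$, then

$$\tfrac12\le\langle g,g-r_J\rangle\le\gamma\sum_{j<J}\|w_j\|.$$

For the checked adapter, $\|w_j\|\le2$, which gives the first bound.

A damped step length lies between zero and the unconstrained minimizer. Thus $\langle r_j,w_j\rangle\ge\|w_j\|^2$, and so $\|w_j\|^2\le\|r_j\|^2-\|r_{j+1}\|^2$. It follows that $\sum_j\|w_j\|^2\le1$ and $\sum_j\|w_j\|\le\sqrt J$. This gives the second bound. ∎

**Proof of Lemma 3.** Let $0<c\le1/10$ be an absolute constant, fixed below, and let $K=100/c$. Let $P$ be the span of $U_1$ and $U_2$.

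The child reads only its first input $Q(g)$. It tracks the *nominal residual*, which is $Q(g)$ minus the image under $A$ of all corrections so far. We call the squared norm of this vector its *energy*. The child works in phases until the nominal norm is at most $\|Q(g)\|/4$. By (1), the true residual norm is then at most $(1/4+u)(1+u)\|g\|\le\|g\|/2$. It suffices to construct a phase of $O(\lambda)$ accepted corrections that reduces the energy by a constant factor.

Normalize the nominal residual $r$ at the start of the phase to have norm one. The true and nominal residuals differ by a fixed vector of norm at most $4u$. Therefore

$$d\text{ is accepted if it lowers the energy by at least }8u\|Ad\|.\tag{5}$$

*Step 1: the first correction.* Let $\nu=\nu(r)$, so that $\nu\ge1/(2\lambda)$ by (2). Put

$$x=Tr\pm\frac{\nu}{2\sigma_1}V_1,$$

with the sign chosen so that $|\langle U_1,r-Ax\rangle|\ge\nu/2$. Since $\lambda/\sigma_1\le1/K$, we have

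$$\|x-Tr\|_\lambda\le0.55\nu,\qquad\|x-[x]\|_\lambda\le0.3\nu,\qquad\|A[x]\|\le2\nu.$$

By (3), the correction $[x]$ lowers the energy by at least $\nu^2/4$. It is accepted because $\nu\ge Ku/2\ge64u$. If $\nu\ge1/100$, the phase ends here.

Otherwise, write the new nominal residual as $q+z_0$ with $q\perp P$ and $z_0\in P$. Let $a_0=\|z_0\|$. The choice of sign gives $a_0\ge\nu/5$. By (2), both $\nu(q)$ and $\nu(z_0)$ are at most $\nu(q+z_0)\le3\nu$. Hence $a_0\le3\nu/\sqrt{\phi_2}\le4\nu$. In summary,

$$\frac1{10\lambda}\le a_0\le\frac1{25},\qquad\nu(q)\le15a_0,\qquad0.94\le\|q\|\le1.$$

*Step 2: the schedule.* Define

$$h=c/\lambda,\qquad a_j=a_0+jh,\qquad\tau_j=a_j^2-a_0^2,\qquad E_j=(1-\tau_j)^2\|q\|^2+a_j^2.$$

We run round $j=0,1,\dots$ as long as $a_j\le1/4$. In these rounds, $h\le10ca_j$ and $\tau_{j+1}\le1/9$. We also have $2a_jh\le\tau_{j+1}-\tau_j\le3a_jh$ and

$$E_j-E_{j+1}=(\tau_{j+1}-\tau_j)\bigl[(2-\tau_j-\tau_{j+1})\|q\|^2-1\bigr].$$

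The bracket lies in $[1/2,1]$, so

$$a_jh\le E_j-E_{j+1}\le3a_jh.\tag{6}$$

We maintain the following invariant. Before round $j$, the nominal residual is $q_j+z_j$, where

$$z_j\in P,\qquad q_j=(1-\tau_j)q+A\delta_j\perp P,\qquad\|\delta_j\|_\lambda\le2ca_j,$$

and its energy is within $a_jh/8$ of $E_j$. This holds for $j=0$ with $\delta_0=0$.

If $\|\delta\|_\lambda\le2ca_j$, then (3) gives $|\langle q,A\delta\rangle|\le30ca_j^2$. Thus, for $i\in\{j,j+1\}$,

$$E_i-\|(1-\tau_i)q+A\delta\|^2=(1+O(c))\,a_j^2.\tag{7}$$

*Step 3: one round.* The child first computes, but does not yet return, the correction $[x]$ for

$$x=(\tau_{j+1}-\tau_j)A^{-1}q+\delta_j+\frac{a_j}{\sigma_1}V_1.$$

We have $\lambda\|x\|\le3ca_j+2ca_j+a_j/K\le6ca_j$. So $\delta=x-[x]$ satisfies $\|\delta\|_\lambda\le1.5ca_j$. Let $\delta^\perp$ be the component of $\delta$ orthogonal to $V_1$ and $V_2$. Then $q_j-A[x]=q'-p$, where

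$$q'=(1-\tau_{j+1})q+A\delta^\perp\perp P,\qquad p=a_jU_1-A(\delta-\delta^\perp)\in P.$$

Define two radii by

$$\rho_1^2=\tfrac12(E_j+E_{j+1})-\|q_j\|^2,\qquad\rho_2^2=E_{j+1}-\|q'\|^2.$$

By (6), (7), and the invariant, each of $\rho_1$, $\rho_2$, $\|p\|$, and $\|z_j\|$ equals $(1+O(c))a_j$. Fix $c$ so that all four lie in $[0.9a_j,1.1a_j]$. Then $\rho_1$, $\rho_2$, and $\|p\|$ are the sides of a triangle. Since $P$ is a plane, there is a $z\in P$ with

$$\|z\|=\rho_1,\qquad\|z-p\|=\rho_2.$$

Let $x'=A^{-1}(z_j-z)$ and $\delta'=x'-[x']$. Since $\|x'\|\le2.2a_j/\sigma_2$,

$$\|\delta'\|_\lambda\le\frac{a_j}{K\lambda}=\frac{a_jh}{100}.$$

The child returns $[x']$ and then $[x]$. The two resulting nominal residuals are

$$q_j+z+A\delta'\qquad\text{and}\qquad q'+(z-p)+A\delta'.$$

Their energies are within $3\|A\delta'\|\le a_jh/8$ of $(E_j+E_{j+1})/2$ and $E_{j+1}$, respectively. By (6), each correction lowers the energy by at least $a_jh/4$. Each satisfies $\|Ad\|\le3a_j$, so

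$$8u\|Ad\|\le\frac{24a_j}{K\lambda}=0.24\,a_jh.$$

Both are accepted by (5). Let $\delta_{j+1}$ be the component of $\delta+\delta'$ orthogonal to $V_1$ and $V_2$. Then $\|\delta_{j+1}\|_\lambda\le2ca_j$, and the invariant holds again.

*Step 4: the end of the phase.* After at most $1+\lambda/(4c)$ rounds, $a_j>1/4$. At that point $E_j\le1-\tau_j/2\le0.97$, and the energy is at most $0.98$. ∎

**Proof of Theorem 2.** For (a), let $x=A^{-1}Q(g)$ and return $d_j=Q(x-d_1-\dots-d_{j-1})$. By (1), the residual norm after $J$ corrections is at most $\bigl(u+(1+u)\kappa u^J\bigr)\|g\|$. This is at most $\|g\|/2$ when $\kappa u^J\le1/3$.

For (b), suppose $A$ is $\lambda$-roundable with $1\le\lambda\le1/(3u)$. Lemma 1 gives a corrector with $\theta^{-2}=1+1/(9\lambda^2)$. Its corrections pass the test, and a damped step is at least as good as a unit step. Hence

$$N_{\rm check},\ N_{\rm damp}\le C\lambda^2.\tag{8}$$

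Take $\lambda=5\kappa u$. If $\sigma_2/\sigma_1\ge25K\kappa u^2$, then $\sigma_2/\sigma_n\ge K\lambda^2$ and $u\lambda\le1/K$, so Lemma 3 applies.

For (c), apply Lemma 2 with $g=f_+$ and (4). The singular values were listed in the proof of Theorem 1. ∎

### A.3 Proofs for random singular vectors

**Proof of Lemma 4.** Let $B=(I+A^{\mathsf T}A/(\lambda\sigma_n)^2)^{1/2}$. Then $B\succeq I$, its eigenvectors are Haar-distributed, and $\det B\le(2^{-22}/u)^n$. For each $x\ne0$, we need $d\in F^n$ with $\|B(x-d)\|\le\|x\|/4$. After scaling by a power of two, we may assume $\sqrt n/2<\|x\|\le\sqrt n$.

*Step 1: a local grid.* Let $a_i=2^{k_i}$ be the smallest power of two that is at least $\max\{1,|x_i|\}$. Then $\sum a_i^2\le5n$. Since $4^k\ge1+3k$, we get $\sum k_i\le4n/3$. There are therefore at most $2^{7n/3}\le6^n$ possible patterns $a$.

Let $H=\operatorname{diag}(2ua_i)$. The inequality of arithmetic and geometric means gives $\det H\le(5u)^n$. Let $d^0$ be a nearest point of $H\mathbb Z^n$ to $x$, and let $v=x-d^0$. Then $|d_i^0|\le a_i$ and $\|v\|\le u\sqrt{5n}$.

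Put $m=1/(4u)$. If $z,z'\in\mathbb Z^n$ have entries of modulus at most $m$, then

$$d^0+H(z+z')\in F^n,\tag{9}$$

because entry $i$ is a multiple of $2ua_i$ of modulus at most $2a_i$.

*Step 2: a Gaussian sum.* Let $\omega(y)=\prod_i(1-|y_i|/m)_+$ and $s=1/64$. For real $\xi$, define

$$G_s(\xi)=\sum_{z\in\mathbb Z^n}\omega(z)\exp\Bigl(-\frac{\|B(Hz-\xi v)\|^2}{2s^2}\Bigr).$$

With $\zeta\sim N(0,B^2/s^2)$, we have

$$G_s(\xi)=\mathbb E_\zeta\bigl[\Phi(\zeta)\cos(\xi\langle\zeta,v\rangle)\bigr],\qquad\Phi(\zeta)=\sum_z\omega(z)e^{i\langle\zeta,Hz\rangle}.$$

The function $\Phi$ is a product of Fejér kernels, so it is even and nonnegative. It has mean one on each period cell, and these cells have diameter at most $D=\pi\sqrt n/u$. The density of $N(0,B^2/(2s)^2)$ is at most $2^n$ times that of $\zeta$. Hence

$$G_{2s}(\xi)\le G_{2s}(0)\le2^nG_s(0).\tag{10}$$

The summand of $G_s(0)$, viewed as a function on $\mathbb R^n$, is continuous and compactly supported, and its Fourier transform is nonnegative. By Poisson summation, the sum is at least the integral:

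$$G_s(0)\ge\frac{(\sqrt{2\pi}\,s)^n}{\det H\det B}\,\mathbb E\,\omega(H^{-1}Y),\qquad Y\sim N(0,s^2B^{-2}).$$

Since $\omega$ has a nonnegative Fourier transform, the expectation cannot increase when we enlarge the covariance to $s^2I$. It is thus at least $(1-2s)^n$. This gives

$$G_s(0)\ge\frac{s^n}{\det H\det B}\ge\Bigl(\frac{2^{22}}{320}\Bigr)^n\ge4e^{3n}\,204^n.\tag{11}$$

*Step 3: high frequencies.* Let $M=\mathbb E_\zeta[\Phi(\zeta)\mathbf 1_{\|\zeta\|>D/16}]$. This depends on $V$ and the pattern $a$, but not otherwise on $x$. Averaged over $V$, the density of $\zeta$ has the form $\varphi(\|\zeta\|)$ with $\varphi$ nonincreasing. If $\|\zeta\|>D/16$ and $\zeta'$ lies in the same cell, then $\|\zeta'\|\le17\|\zeta\|$, and so $\varphi(\|\zeta\|)\le\varphi(\|\zeta'\|/17)$. Integrating cell by cell gives

$$\mathbb E_VM\le\int\varphi(\|\zeta'\|/17)\,d\zeta'=17^n.$$

By Markov's inequality and a union bound, $M\le204^n$ for all patterns with probability at least $1-2^{-n}$. We assume this event from now on.

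*Step 4: low frequencies.* Define

$$\psi(\xi)=\frac{\mathbb E_\zeta\bigl[\Phi(\zeta)\mathbf 1_{\|\zeta\|\le D/16}\cos(\xi\langle\zeta,v\rangle)\bigr]}{G_s(0)-M}.$$

This is the characteristic function of a symmetric random variable bounded by $\tau=\pi\sqrt5\,n/16$. Thus $|\psi|\le1$ on the real line, $\psi(i)\ge1$, and $f(\xi)=e^{i\tau\xi}\psi(\xi)$ is entire and bounded in the upper half-plane. Such a function satisfies the Poisson inequality [17, Chapter II]

$$\log|f(i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|f(\xi)|}{1+\xi^2}\,d\xi.$$

The left side is at least $-\tau$. Since $\psi$ is even, it follows that $\int_0^1-\log|\psi|\le\pi\tau<1.5n$. Hence there is a $\xi\in[0,1]$ at which both $|\psi(\xi)|$ and $|\psi(1-\xi)|$ are at least $e^{-3n}$.

*Step 5: conclusion.* Since $G_s\ge0$, inequality (11) gives

$$G_s(\xi)\ge(G_s(0)-M)e^{-3n}-M\ge\tfrac12e^{-3n}G_s(0).$$

Suppose every $z$ with $\omega(z)>0$ had $\|B(Hz-\xi v)\|\ge4s\sqrt n$. Then (10) would give

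$$G_s(\xi)\le e^{-6n}G_{2s}(\xi)\le2^ne^{-6n}G_s(0),$$

which is a contradiction. So some such $z$ has $\|B(Hz-\xi v)\|<4s\sqrt n$. The same argument gives a vector $z'$ for $1-\xi$. The vector $d=d^0+H(z+z')$ lies in $F^n$ by (9), and

$$\|B(d-x)\|\le8s\sqrt n\le\|x\|/4.\qquad∎$$

**Proof of Lemma 5.** The claims do not change when $A$ is scaled, so take $\sigma_n=1$. Put $W=U\Sigma$, and let $Y\sim N(0,I)$.

*Step 1: a union bound.* Let $\|\cdot\|_*$ be a norm that is independent of $V$ and satisfies $\|w\|_*\le\|w\|$. We claim that, conditionally on $U$ and this norm,

$$\Pr_V\bigl(\|Ad\|_*\le\|d\|\text{ for some }d\in F^n\setminus\{0\}\bigr)\le\bigl(C2^t\log_2(4\kappa)\bigr)^n\,\Pr_Y\bigl(\|WY\|_*\le\sqrt{8n}\bigr).\tag{12}$$

Scale such a $d$ by a power of two so that $\sqrt n\le\|d\|<2\sqrt n$. Choose a power of two $\eta\in(1/(16\kappa),1/(8\kappa)]$, and obtain $d'$ by setting the entries of modulus below $\eta$ to zero. Then $\|d-d'\|\le\eta\|d\|$, so $d'\ne0$ and $\|Ad'\|_*\le2\|d'\|$.

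For each integer $j$, exactly $2^t$ numbers in $F$ have modulus in $[2^j,2^{j+1})$. The number of possible $d'$ is therefore at most

$$e^{4n}\Bigl(1+\sum_{y\in F,\ |y|\ge\eta}e^{-y^2}\Bigr)^n\le\bigl(3e^42^t\log_2(4\kappa)\bigr)^n.$$

For fixed $d'$, the vector $V^{\mathsf T}d'/\|d'\|$ has the distribution of $Y/\|Y\|$. This direction is independent of $\|Y\|$, and $\Pr(\|Y\|^2\le2n)\ge1/2$. So $\|Ad'\|_*\le2\|d'\|$ has probability at most $2\Pr(\|WY\|_*\le\sqrt{8n})$. This proves (12).

*Step 2: part (a).* Take $\|w\|_*=\varepsilon\|w\|/2$. Markov's inequality gives

$$\Pr\bigl(\|WY\|_*\le\sqrt{8n}\bigr)\le e^{16n}\,\mathbb E\,e^{-\varepsilon^2\|\Sigma Y\|^2/2}=e^{16n}2^{-nR(\varepsilon)}.$$

If the constant in the lemma is large enough, (12) is at most $2^{-n}$. Outside this event, every nonzero $d\in F^n$ satisfies

$$|\langle U_n,Ad\rangle|=|\langle V_n,d\rangle|\le\|d\|<\tfrac\varepsilon2\|Ad\|.$$

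*Step 3: part (b).* Let $\rho$ be independent of $A$ and distributed as $\|Y\|$. Then $g=\rho U_n$ is a standard Gaussian vector. Let $\ell_i$ be half the distance from $g_i$ to the nearest floating-point number with $t+1$ significand bits. Almost surely $0<\ell_i\le u|g_i|$. Changing each $g_i$ by at most $\ell_i$ does not change $Q(g)$. Take

$$\|w\|_*=\rho^{-1}\sum_i\ell_i|w_i|,$$

which is at most $\|w\|$ by the Cauchy–Schwarz inequality.

We use the identity $e^{-|y|}=\mathbb E\,e^{-y^2/(2Z^2)}$ for a standard normal $Z$. Let $Z_1,\dots,Z_n$ be independent standard normals, and let $L=\operatorname{diag}(\min\{1,\ell_i/(u|Z_i|)\})$. Then

$$\mathbb E_Y\exp\Bigl(-\sum_i\ell_i|(WY)_i|\Bigr)\le\mathbb E_Z\det(I+u^2LWW^{\mathsf T}L)^{-1/2}\le2^{-nR(u)}\prod_i\Bigl(1+\frac u{\ell_i}\Bigr).$$

The last step uses $I+u^2LWW^{\mathsf T}L\succeq L(I+u^2WW^{\mathsf T})L$ and $\mathbb E|Z_i|\le1$. Markov's inequality now gives

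$$\Pr_Y\bigl(\|WY\|_*\le\sqrt{8n}\bigr)\le X\,2^{-nR(u)},\qquad X=e^{3\rho\sqrt n}\prod_i\Bigl(1+\frac u{\ell_i}\Bigr).$$

It remains to bound $X$. Since $3\rho\sqrt n\le\rho^2/2+9n/2$,

$$X^{1/2}\le e^{9n/4}\prod_ie^{g_i^2/4}\Bigl(1+\sqrt{u/\ell_i}\Bigr).$$

Under Lebesgue measure on $2^j\le|g_i|<2^{j+1}$, the quantity $\ell_i$ is uniform on $[0,2^{j-2}u]$. The mean of $\sqrt{u/\ell_i}$ there is $4\cdot2^{-j/2}$. Hence

$$\mathbb E\bigl[e^{g_i^2/4}\sqrt{u/\ell_i}\bigr]\le8\sum_{j\in\mathbb Z}2^{j/2}e^{-4^j/4}<\infty.$$

By independence, $\mathbb EX^{1/2}\le C^n$. So $X\le C^n$ with probability at least $1-2^{-n-1}$, for a larger $C$.

If the constant in the lemma is large enough, (12) shows the following with probability at least $1-2^{-n}$. Every nonzero $d\in F^n$ satisfies

$$\sum_i\ell_i|(Ad)_i|>\rho\|d\|\ge\langle g,Ad\rangle.$$

Define $g'$ by $g'_i=g_i-\ell_i\operatorname{sign}((Ad)_i)$. Then $Q(g')=Q(g)$ and $\langle g',Ad\rangle<0$, so $\|g'-Ad\|>\|g'\|$. Thus $A$ is locked, with $\tilde g=Q(g)$. ∎

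**Proof of Theorem 3.** In (a), we have $t\ge R(3\varepsilon)+22$ and $u\le\varepsilon\le\sqrt3\le1/(8u)$. Apply Lemma 4 with $\lambda=1/(3\varepsilon)$, and then Lemma 1.

In (b), if $\varepsilon=u$, apply Lemma 5(b). Otherwise $\sqrt{1-\theta^2}=\theta\varepsilon\ge\varepsilon/2$. A $\theta$-corrector applied to $g=U_n$ would return $d\ne0$ with $|\langle U_n,Ad\rangle|\ge\sqrt{1-\theta^2}\,\|Ad\|$. This contradicts Lemma 5(a). ∎

### A.4 Proof for the test matrices

**Proof of Corollary 1.** Uniformly in real $y$, we have $\frac12\log_2(1+2^{2ty})=t\,y_++O(1)$. For fixed $0\le\beta\le k$, it follows that

$$\frac{R(u^\beta)}t\longrightarrow\int_0^1(ky-\beta)_+\,dy=\frac{(k-\beta)^2}{2k}.\tag{13}$$

Also $\log_2\log_2(4\kappa)=o(t)$.

If $k<2$, then $R(\sqrt3)/t\to k/2<1$. Theorem 3(a) with $\theta=1/2$ gives part (a).

If $2<k<2+\sqrt3$, then $\beta_*=k-\sqrt{2k}$ lies in $(0,1)$, and the limit in (13) equals one at $\beta_*$. For $\beta_*<\beta<1$, Lemma 4 shows that $A$ is $u^{-\beta}$-roundable. Since $\sigma_2/\sigma_n=u^{-k+o(1)}$ and $k>2\beta$, the hypotheses of Lemma 3 hold for large $n$ and $t$. That lemma and (8) give

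$$N_{\rm check}\le Cu^{-\beta},\qquad N_{\rm damp}\le Cu^{-2\beta}.$$

For $0<\beta<\beta_*$, Lemma 5(a) with $\varepsilon=u^\beta$ and Lemma 2 give

$$N_{\rm check}\ge\tfrac12u^{-\beta},\qquad N_{\rm damp}\ge u^{-2\beta}.$$

Letting $\beta$ tend to $\beta_*$ from both sides proves part (b).

If $k>2+\sqrt3$, then $(k-1)^2/(2k)>1$. Equation (13) with $\beta=1$ and Lemma 5(b) give part (c). The bound on $N_{\rm free}$ follows from Theorem 2(a). ∎
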